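# Revisiting the Kernel Limit of Neural and Matrix-Factorization Collaborative Filtering: a Perceptron Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2021, Theorem 1) state that infinitely wide matrix-factorization collaborative filtering (MCF) and neural collaborative filtering (NCF), trained by gradient descent, select the minimum-norm classifier of a "collaborative filtering kernel". We give a short proof for the discrete algorithm, with ReLU activation and all parameters trained. The width limit is an induction on the number of steps. The time limit is one telescoping inequality, adapted from the greedy perceptron, which serves both the exponential loss and the log loss. Beyond basic probability, we quote only two Gaussian integrals and the bound on the norm of a Gaussian matrix. For the log loss, the proof allows every constant learning rate.

## 1. Introduction

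MCF scores a user and an item by the dot product of their embeddings, while NCF passes the embeddings through a network (He et al., 2017). After Rendle et al. (2020) questioned the benefit of the network, Xu et al. (2021) compared the two models theoretically. Their leading result, Theorem 1, says that both become support vector machines when first the width and then the training time tend to infinity. The kernel records only whether two interactions share a user or an item. A proof has to settle two questions:

**1.** which recursion do the predictions follow at infinite width;

**2.** in which direction does that recursion escape to infinity.

The original argument replaces gradient descent by gradient flow. For the first question, it compares two differential equations and quotes the stability of the tangent kernel. For the second, it goes through the theory of homogeneous networks, with a smoothed margin, approximate KKT points and a constraint qualification. None of these tools is needed. Our contributions are the following.

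**1.** We answer the second question by expanding one squared distance. The argument uses no convergence of the risk, no initial phase in which the data become separated, and no analysis of support vectors. This is the main simplification.

**2.** We answer the first question by induction, and prove the required kernel stability directly.

**3.** We compute the kernels. They have the form asserted in the theorem, although the numerical examples printed after it need correction.

## 2. Related Work

The neural tangent kernel (NTK) is due to Jacot et al. (2018); see Arora et al. (2019) for ReLU networks. Our width argument is a stripped-down use of known ideas. These are the output scaling of Chizat et al. (2019), the counting of ReLU gates that switch (Du et al., 2019; Allen-Zhu et al., 2019), and the passage to the limit over finitely many discrete steps (Yang and Littwin, 2021). It matters that the width limit comes first, because the kernel of a classifier does not stay fixed uniformly in time (Yu et al., 2025).

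That gradient descent on a linear classifier converges to the max-margin direction was proved by Soudry et al. (2018). The shortest earlier proofs we know are the following two. Ji and Telgarsky (2018) combine the Fenchel–Young inequality with smoothness of the logarithm of the risk, and need a warm start for the log loss. Ji et al. (2020) first prove risk convergence. They then compare each late iterate with a slightly longer point on the limiting ray, apply convexity in a perceptron-style argument, and let the excess length tend to zero. For the log loss with arbitrary constant steps, Wu et al. (2023) obtain sharper rates than ours under a non-degeneracy assumption on the support vectors.

The closest antecedent of our argument concerns another algorithm, the perceptron (Novikoff, 1962) that always updates on the worst example (Krauth and Mézard, 1987; Martinetz, 2004). Up to normalization, our potential is the one that Ramdas and Peña (2016, Theorem 4) use for that algorithm. We add the scalar estimate (A.4), which makes the same potential work for gradient descent.

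## 3. Notations and Background

The sets of users $\mathcal U$ and items $\mathcal I$ are finite and fixed. We write $p=(u,i)$ and $p'=(u',i')$. The training set consists of $n\ge1$ distinct pairs $p_j$ with labels $y_j\in\{-1,1\}$. The risk of $f:\mathcal U\times\mathcal I\to\mathbb R$ is
$$\mathcal L(f)=\frac1n\sum_{j}\ell\big(y_jf(p_j)\big),\qquad \ell(m)=e^{-m}\ \text{ or }\ \ell(m)=\log(1+e^{-m}).$$
We set $q=-\ell'$, so $q(m)=e^{-m}$ or $q(m)=e^{-m}/(1+e^{-m})$. In both cases $q$ is positive and decreasing, and $q(m)\le e^{-m}$.

As $d\to\infty$, we write $o_P(1)$ for convergence to zero in probability, $O_P(1)$ for boundedness in probability, and $\Rightarrow$ for convergence in distribution. Unmarked norms are Euclidean.

### 3.1 The two similarity functions

Each user and item has an embedding $z_u,z_i\in\mathbb R^d$. The models of Xu et al., with hidden width $d$, are
$$\text{MCF: }\ \phi_p(\theta)=\langle z_u,z_i\rangle,\qquad\qquad \text{NCF: }\ \phi_p(\theta)=v^\top\sigma(Wx_p).$$
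Here $x_p=z_u+z_i$ for NCF with addition, and $x_p=[z_u;z_i]$ for NCF with concatenation. The activation $\sigma$ is the ReLU, with $\sigma'(0)$ fixed at any value in $[0,1]$. The vector $\theta$ collects all embeddings and weights. The models are positively homogeneous in $\theta$, of degree $L=2$ for MCF and $L=3$ for NCF.

### 3.2 Scaled initialization and training

The entries of $\theta^{(0)}$ are i.i.d. $N(0,\alpha/d)$ for a constant $\alpha>0$. Scores and updates are
$$f^{(t)}=\sqrt d\,\phi(\theta^{(t)}),\qquad \theta^{(t+1)}=\theta^{(t)}-\frac\eta d\,\nabla_\theta\,\mathcal L\big(\sqrt d\,\phi(\theta^{(t)})\big).\tag{1}$$
In the variables $\sqrt d\,\theta$, this is ordinary gradient descent with learning rate $\eta$, with $N(0,\alpha)$ weights and a factor $d^{-1/2}$ in front of each sum over the width. This is the usual NTK normalization, on which the kernel formulas in the appendix of Xu et al. are based. The factor $\sqrt d$ leaves the decision boundary of a given $\theta$ unchanged. It cannot be dropped from training, because the theorem then fails (Remark A.1).

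Xu et al. cancel the initial scores by training $\phi(\theta_1)-\phi(\theta_2)$ from $\theta_1^{(0)}=\theta_2^{(0)}$. We call this the *paired* model, and we treat both the paired and the plain models.

## 4. The Infinite-Width Predictor and Its Kernel

Consider a kernel of the form
$$K(p,p')=a+b\,1[i=i']+c\,1[u=u']+c_0\,1[p=p'],\qquad a,b,c\ge0,\quad c_0>0.\tag{2}$$
For $p\ne p'$ this is the collaborative filtering kernel. Its diagonal value is $\kappa=a+b+c+c_0$. Each summand is positive semidefinite, so $K\succeq c_0I$. The reproducing kernel Hilbert space (RKHS) therefore contains every function on $\mathcal U\times\mathcal I$, with $\langle f,g\rangle_K=f^\top K^{-1}g$. One step of gradient descent on $\mathcal L$ in this space is the map
$$T(g)=g+\frac\eta n\sum_j q\big(y_jg(p_j)\big)\,y_jK(\cdot,p_j).$$

We now state Theorem 1 of Xu et al., with the meaning of both limits written out.

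**Theorem 1.** *For MCF and both versions of NCF, plain or paired, there is a kernel $K$ of the form (2), depending only on the model and $\alpha$, with the following properties. For every training set, the problem*
$$\min_f\ \|f\|_K\quad\text{s.t.}\quad y_jf(p_j)\ge1,\quad j=1,\dots,n\tag{3}$$
*has a unique solution $f^*$, and:*

*(i) For each fixed $t$, $f^{(t)}\Rightarrow g_t:=T^t(g_0)$ as $d\to\infty$. Here $g_0$ is a centered Gaussian vector, which is zero for the paired models.*

*(ii) Let $\eta>0$ be arbitrary for the log loss, and let $\eta\le1/(\kappa\mathcal L(g_0))$ for the exponential loss. For every such realization of $g_0$,*
$$\lim_{t\to\infty}\frac{g_t}{\|g_t\|_K}=\frac{f^*}{\|f^*\|_K}.$$

Problem (3) is convex, so $f^*$ is also its only stationary point. For the paired models, the condition for the exponential loss is simply $\eta\le1/\kappa$.

The statement about decision boundaries follows. By homogeneity, $\phi_p(\theta^{(t)}/\|\theta^{(t)}\|)$ has the sign of $f^{(t)}(p)$. For each $p$ with $f^*(p)\neq0$, the portmanteau theorem and Fatou's lemma give
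$$\liminf_{t\to\infty}\ \liminf_{d\to\infty}\ \mathbb P\Big(f^*(p)\,\phi_p\big(\theta^{(t)}/\|\theta^{(t)}\|\big)>0\Big)\ \ge\ \mathbb P\big(\text{the condition in (ii) holds}\big).$$
The right side equals one for the log loss, and for the paired models with $\eta\le1/\kappa$. In all cases it tends to one as $\eta\to0$. Where $f^*(p)=0$, the normalized limiting score tends to zero.

For the plain models with $\alpha=1$, the constants are as follows. A general $\alpha$ multiplies them by $\alpha^{L-1}$, and pairing doubles them.

| Model | $a$ | $b=c$ | $c_0$ |
|---|---|---|---|
| MCF | $0$ | $0$ | $2$ |
| NCF, either version | $\frac1\pi$ | $1-\frac{2-\sqrt3}{2\pi}$ | $1-\frac{\sqrt3-1}{\pi}$ |

These differ from the values that Xu et al. list after their theorem. In particular, they report $b=c=1$ for MCF, whereas both vanish because distinct embeddings are asymptotically orthogonal. Our value agrees with the observation of Woodworth et al. (2020) that matrix factorization in the kernel regime fills unobserved entries with zero. The proof of Theorem 1 is in Appendix A.1.

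## 5. The Optimization Path as a Perceptron Run

Put $\psi_j=y_jK(\cdot,p_j)$, so that the margins of $g$ are $\langle g,\psi_j\rangle_K$. Each application of $T$ adds a positive combination of the $\psi_j$, with more weight on smaller margins. We compare this path with one that spends the same total weight on a single vector, the shortest point $\mu$ of the convex hull of the $\psi_j$. The squared distance between the two paths grows at most linearly in the weight spent.

**Proposition 1.** *Let $\psi_1,\dots,\psi_n$ lie in a Euclidean space, with $\|\psi_j\|^2\le\kappa$, and let $\mu$ be the point of least norm in their convex hull. From any $g_0$, define*
$$g_{t+1}=g_t+\frac\eta n\sum_jq(\langle g_t,\psi_j\rangle)\,\psi_j,\qquad s_t=\frac\eta n\sum_jq(\langle g_t,\psi_j\rangle),\qquad S_t=\sum_{k<t}s_k.$$
*For the exponential loss, assume $\kappa s_0\le1$. Then $S_t\to\infty$, and there is a constant $C$, independent of $t$, such that*
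$$\|g_t-S_t\mu\|^2\le\|g_0\|^2+C\,S_t .$$
*In particular, $g_t/S_t\to\mu$.*

The proof is in Appendix A.2. Part (ii) of Theorem 1 follows because $\mu$ is a positive multiple of $f^*$.

## 6. Summary, Scope and Limitation

The kernel limit of MCF and NCF rests on two facts. Inner products of gradients are asymptotically constant near the initialization, and the limiting iterates stay within $O(\sqrt{S_t})$ of the point $S_t\mu$ on the max-margin ray. No separability assumption is required, since the kernels are strictly positive definite.

As in the original theorem, the users and items are fixed and the width limit is taken first. We give no rate in the width, and the rate in Proposition 1 is not meant to be sharp. The finite-width and generalization statements of Xu et al. (their Theorems 2–5) are separate results, which we do not address.

# Appendix

Sections A.1 and A.2 contain the proofs for Sections 4 and 5. Section A.3 states the quoted Gaussian facts.

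## A.1 Material for Section 4

**Lemma A.1.** *Let $K$ be the kernel (2) with the constants given in Section 4, and let $\rho=o_P(1)$ be a possibly random radius. Uniformly over $\theta,\theta'$ within distance $\rho$ of $\theta^{(0)}$,*
$$\langle\nabla\phi_p(\theta),\nabla\phi_{p'}(\theta')\rangle=K(p,p')+o_P(1).$$

*Proof.* For a paired model, the inner product is a sum of two such inner products for the plain model. By homogeneity, it therefore suffices to treat the plain models with $\alpha=1$. The Gram matrix of the initial embeddings then tends to the identity in probability, by the law of large numbers.

For MCF, the inner product at $\theta^{(0)}$ is
$$1[u=u']\langle z_i,z_{i'}\rangle+1[i=i']\langle z_u,z_{u'}\rangle=2\cdot1[p=p']+o_P(1).$$
Since $\nabla\phi_p$ is 1-Lipschitz, the claim follows.

For NCF, write $h_p=Wx_p=Az_u+Bz_i$, where $A=B=W$ for addition and $W=[A,B]$ for concatenation. Put $D_p=\operatorname{diag}\sigma'(h_p)$. The blocks of $\nabla\phi_p$ with respect to $v,W,z_u,z_i$ are
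$$\sigma(h_p),\qquad (D_pv)\,x_p^\top,\qquad A^\top D_pv,\qquad B^\top D_pv,\tag{A.1}$$
and all other blocks vanish. At initialization, $\|v\|$ and $\|x_p\|$ are $O_P(1)$, and so is $\|W\|_{\rm op}$ by Lemma A.3.

**S1. The value at $\theta^{(0)}$.** Let $\nu=1[u=u']+1[i=i']$. In probability, $\|x_p\|^2\to2$ and $\langle x_p,x_{p'}\rangle\to\nu$. Let $(G,G')$ be centered Gaussian with variances $2$ and covariance $\nu$.

Given the embeddings, the triples $\sqrt d\,(v_k,h_{p,k},h_{p',k})$, $k\le d$, are i.i.d. centered Gaussian. The first coordinate is standard and independent of the other two, whose covariance is the Gram matrix of $x_p,x_{p'}$. Chebyshev's inequality, applied conditionally, gives the following limits in probability:
$$\langle\sigma(h_p),\sigma(h_{p'})\rangle\to\mathbb E\,\sigma(G)\sigma(G'),\qquad \langle D_pv,D_{p'}v\rangle\to\mathbb P(G>0,G'>0).$$

Inserting $A^\top$ on both sides changes the second inner product by $v^\top Nv$, where $N=D_p(AA^\top-I)D_{p'}$ is independent of $v$. The Gaussian fourth-moment formula gives
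$$\mathbb E\big[(v^\top Nv)^2\,\big|\,N\big]\le\Big(\frac{\operatorname{tr}N}{d}\Big)^2+\frac{2\|N\|_{\rm op}^2}{d}=o_P(1).$$
Here we used $\|N\|_{\rm op}=O_P(1)$ and $\mathbb E|\operatorname{tr}N|/d\le\mathbb E|(AA^\top)_{11}-1|\le\sqrt{2/d}$. The same holds for $B$. Adding the four blocks of (A.1), we obtain the limit
$$\mathbb E\,\sigma(G)\sigma(G')+2\nu\,\mathbb P(G>0,G'>0).$$
By Lemma A.4, it equals $\frac1\pi$, $1+\frac{\sqrt3}{2\pi}$ and $3$ for $\nu=0,1,2$ respectively. These are the values of $K$.

**S2. Moving away from $\theta^{(0)}$.** Drop the index $p$, and mark with a tilde the values at an arbitrary point of the ball. Uniformly on the ball, $\tilde v-v$, $\tilde x-x$ and $\tilde W-W$ have norm $o_P(1)$. Hence so do $\tilde h-h$ and $\sigma(\tilde h)-\sigma(h)$. By (A.1), the gradient moves by $o_P(1)$ provided that $\|(\tilde D-D)v\|=o_P(1)$.

Let $J=\{k:\tilde D_{kk}\ne D_{kk}\}$. If $k\in J$, then $|h_k|\le|\tilde h_k-h_k|$. So for each fixed $\varepsilon>0$,
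$$\frac{|J|}d\le\frac{\#\{k:\sqrt d\,|h_k|\le\varepsilon\}}{d}+\frac{\|\tilde h-h\|^2}{\varepsilon^2}=\mathbb P(|G|\le\varepsilon)+o_P(1).$$
Thus $|J|/d=o_P(1)$, uniformly on the ball. Since $\mathbb E\big[d\sum_kv_k^4\big]=3$, Cauchy–Schwarz gives
$$\|(\tilde D-D)v\|^2\le\sum_{k\in J}v_k^2\le\Big(\frac{|J|}{d}\cdot d\sum_kv_k^4\Big)^{1/2}=o_P(1).\qquad\square$$

**Lemma A.2.** *For each fixed $t$, we have $\|\theta^{(t)}-\theta^{(0)}\|=o_P(1)$ and $f^{(t)}\Rightarrow T^t(g_0)$, with $g_0$ as in Theorem 1.*

*Proof.* Let $t=0$. The paired models have $f^{(0)}=0$. For plain MCF, apply the multivariate central limit theorem. For plain NCF, $f^{(0)}$ is centered Gaussian given $W$ and the embeddings, and its covariances $\alpha\langle\sigma(h_p),\sigma(h_{p'})\rangle$ converge to constants by S1.

Suppose the claim holds at $t$, and let $\Delta=\theta^{(t+1)}-\theta^{(t)}$. By (1),
$$\sqrt d\,\Delta=\frac\eta n\sum_jq\big(y_jf^{(t)}(p_j)\big)\,y_j\nabla\phi_{p_j}(\theta^{(t)}).$$
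The coefficients are $O_P(1)$ by the induction hypothesis, and the gradients have norm $O_P(1)$ by Lemma A.1. So the segment from $\theta^{(t)}$ to $\theta^{(t+1)}$ lies within $o_P(1)$ of $\theta^{(0)}$.

Along this segment each ReLU input is a polynomial, which either vanishes identically or has finitely many zeros. The chain rule therefore holds at all but finitely many points, and
$$f^{(t+1)}(p)-f^{(t)}(p)=\int_0^1\big\langle\nabla\phi_p(\theta^{(t)}+\tau\Delta),\sqrt d\,\Delta\big\rangle\,d\tau.$$
Substituting $\sqrt d\,\Delta$ and applying Lemma A.1 gives $f^{(t+1)}=T(f^{(t)})+o_P(1)$. Since $T$ is continuous, the induction is complete. $\square$

**Proof for Theorem 1.** Part (i) is Lemma A.2. For the rest, work in the RKHS with $\psi_j=y_jK(\cdot,p_j)$, so that $\|\psi_j\|_K^2=\kappa$. Let $\mu$ be the point of least norm in the convex hull of the $\psi_j$. Moving from $\mu$ toward $\psi_j$ cannot decrease the norm, so
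$$\langle\mu,\psi_j-\mu\rangle\ge0\quad\text{for all }j.\tag{A.2}$$

Problem (3) is feasible, since we may set $f(p_j)=y_j$. Averaging the constraints shows that every feasible $f$ has $\langle f,\mu\rangle_K\ge1$. Hence $\mu\ne0$ and $\|f\|_K\ge1/\|\mu\|_K$, with equality only for $f=\mu/\|\mu\|_K^2$. This function is feasible by (A.2), so it is the unique solution $f^*$.

The iteration $g_{t+1}=T(g_t)$ is that of Proposition 1, and $s_0=\eta\mathcal L(g_0)$ for the exponential loss. Therefore $g_t/S_t\to\mu$, which proves (ii). $\square$

**Remark A.1 (The scaling in (1) cannot be dropped).** This remark is not used in the proof. Train plain MCF on $\mathcal L(\phi(\theta))$, with $\alpha=1$ and a fixed learning rate $\eta\le1$. Take three users, three items and positive labels. The Gram matrix $\Gamma_t$ of the six embeddings obeys a continuous recursion that does not involve $d$. Its infinite-width limit is therefore the trajectory started at $\Gamma_0=I$.

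With one training pair $p$, all other limiting scores remain zero. Since $f^*=K(\cdot,p)/K(p,p)$, the conclusion of the theorem would force $a=b=c=0$. Such a kernel predicts zero outside every training set.

Now train on the six pairs with $u\ne i$. They form a 6-cycle, with adjacency matrix $H$. By symmetry, $\Gamma_t=\prod_{k<t}(I+\lambda_kH)^2$, where $\lambda_k\in(0,1/6]$ is $\eta/6$ times the value of $q$ at the common training score. We have $\sum_k\lambda_k=\infty$, since otherwise $\Gamma_t$ would be bounded and $\lambda_k$ bounded away from zero. The matrix $H$ has eigenvalue $2$ on the constant vector, and its other eigenvalues lie in $[-2,1]$. So $\Gamma_t$ converges in direction to the all-ones matrix, and the three unobserved pairs get the same normalized score as the observed ones. No kernel fits both training sets.

## A.2 Material for Section 5

**Proof for Proposition 1.** At step $t$, write $m_j=\langle g_t,\psi_j\rangle$ and $\lambda_j=\frac\eta nq(m_j)$. Then $s_t=\sum_j\lambda_j$, and the update is $\Delta=\sum_j\lambda_j\psi_j$. Inequality (A.2) holds here as well, since it uses only the definition of $\mu$.

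**S1. The weights $s_t$ are bounded and not summable.** For the log loss, $s_t\le\eta$. For the exponential loss, suppose $\kappa s_t\le1$, so that $|\langle\Delta,\psi_j\rangle|\le1$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$,
$$s_{t+1}=\sum_j\lambda_je^{-\langle\Delta,\psi_j\rangle}\le s_t-\|\Delta\|^2+\kappa s_t\|\Delta\|^2\le s_t.$$
So $\bar s=\sup_ts_t$ is finite for both losses. If $S_t$ were bounded, then $g_t$ would be bounded and $s_t$ would be bounded away from zero, a contradiction. Hence $S_t\to\infty$.

**S2. Expanding the square.** Let $r_t=g_t-S_t\mu$ and $M_t=\langle g_t,\mu\rangle$. Then $r_{t+1}=r_t+\sum_j\lambda_j(\psi_j-\mu)$. By (A.2), we have $\langle r_t,\psi_j-\mu\rangle\le m_j-M_t$ and $\|\psi_j-\mu\|^2\le\kappa$. Therefore
$$\|r_{t+1}\|^2\le\|r_t\|^2+2\sum_j\lambda_j(m_j-M_t)+\kappa s_t^2.\tag{A.3}$$

**S3. The middle term is $O(s_t)$.** With $\beta=1+e^{-M_0}$,
$$\sum_j\lambda_j(m_j-M_t)\ \le\ \eta\,e^{-M_t}\ \le\ \beta\,\eta\,q(M_t)\ \le\ \beta\,n\,s_t.\tag{A.4}$$
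The three inequalities hold for the following reasons.

- For all real $m$ and $M$, we have $q(m)(m-M)\le e^{-m}e^{m-M}=e^{-M}$.
- By (A.2), $\langle\psi_j,\mu\rangle\ge0$, so $M_t\ge M_0$. For both losses, $e^{-M}\le(1+e^{-M})\,q(M)$.
- The number $M_t$ is a convex combination of the $m_j$. Some $j$ thus has $m_j\le M_t$, and for this $j$ we get $s_t\ge\lambda_j\ge\frac\eta nq(M_t)$.

Substituting (A.4) into (A.3) and summing over the steps gives
$$\|r_t\|^2\le\|g_0\|^2+(2\beta n+\kappa\bar s)\,S_t.\qquad\square$$

## A.3 Auxiliary Lemmas

**Lemma A.3** (Vershynin, 2018, Theorem 7.3.1). *If $X$ is an $m\times k$ matrix with i.i.d. $N(0,1)$ entries, then $\mathbb E\|X\|_{\rm op}\le\sqrt m+\sqrt k$.*

**Lemma A.4** (Cho and Saul, 2009). *If $(G,G')$ is centered Gaussian with variances $2$ and correlation $\cos\omega$, where $\omega\in[0,\pi]$, then*
$$\mathbb P(G>0,G'>0)=\frac{\pi-\omega}{2\pi},\qquad \mathbb E\,\sigma(G)\sigma(G')=\frac{\sin\omega+(\pi-\omega)\cos\omega}{\pi}.$$
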